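# On the Number of Combinatorial Projections in Hard Thresholding Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many combinatorial projections are needed to recover a structured sparse vector from Gaussian measurements when all other computation is free. Existing guarantees reduce the error by a fixed factor per projection, at best of the order of the isometry constant $\delta$. In high dimensions, we give a hard thresholding method with memory that reaches error $(C\delta^2/Q)^{Q/2}$ with $Q$ projections, for every sparsity model. No method with oracle access to the model improves on this rate, except in the constant $C$. The number of projections needed eventually stops growing with the accuracy, and we find its limiting order. Under the restricted isometry property alone, no superlinear rate is possible.

**Keywords:** hard thresholding methods, model based compressive sensing, oracle complexity, superlinear convergence.

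## 1. INTRODUCTION

Let $\mathcal M$ be a family of subsets of $\{1,\dots,N\}$, each of size at most $K$, and let $x^*$ be supported in a member of $\mathcal M$. We wish to estimate $x^*$ from

$$u=Ax^*+n, \tag{1}$$

where $A\in\mathbb R^{M\times N}$ and $n$ is noise. Hard thresholding methods alternate between applying $A$ or $A^t$ and computing the combinatorial projection

$$H_K(y)=y_S,\qquad S\in\operatorname{argmax}_{S'\in\mathcal M}\|y_{S'}\|. \tag{2}$$

For structured models, (2) is a discrete optimization problem and can dominate the running time. Cevher [1] therefore accounts for the two kinds of operation separately. He proposes Newton steps and memory terms that exchange projections for linear algebra. We ask how far this exchange can go: *if everything else is free, how few projections suffice?*

Under the restricted isometry property (RIP), the methods of [1–4] converge linearly. With isometry constant $\delta$, such analyses give at best $O(\log(1/\epsilon)/\log(1/\delta))$ projections for accuracy $\epsilon$. We know of no better rate for general models, even for Gaussian $A$. For unstructured sparsity, least squares steps give termination in $O(K)$ iterations [5, 6], and Newton steps give local quadratic convergence [7]. These results do not improve the worst-case rate over $Q\ll K$ projections. Garber [8] proves lower bounds for sparse projection oracles in a different setting, that of composite convex optimization.

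**Contributions:** We answer the question for Gaussian matrices. Let $\bar K\ge\max\{K,\log|\mathcal M|\}$, and set

$$\delta^2=\frac{\bar K}{M},\qquad \Lambda=\frac{K\log(N/K)}{M},\qquad D=\min\{\log(1/\epsilon),\Lambda\}. \tag{3}$$

Here $\delta$ is the usual order of the isometry constant, and $\Lambda$ is the factor by which $M$ falls below the measurement count for unstructured sparsity. For small $\delta$ and $\log(1/\delta)\lesssim D\lesssim K^{1/3}$, the optimal number of projections is

$$Q^\star\asymp\frac{D}{\log(D/\delta^2)}. \tag{4}$$

At fixed $\delta$, our first scheme needs $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ projections and only $O(\log(1/\epsilon))$ matrix applications. The second adds an exhaustive search, which makes the count independent of $\epsilon$. The matching lower bound allows randomization and unlimited computation. A further lower bound shows that the speedup cannot be derived from the RIP.

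## 2. PRELIMINARIES

**Notation:** The norm is the $\ell_2$-norm, and $y_S$ is $y$ with its entries outside $S$ set to zero. We fix $T\in\mathcal M$ containing $\operatorname{supp}(x^*)$. The letters $C$ and $c$ denote large and small absolute constants, which may change between occurrences. Throughout, $\delta$ is below a sufficiently small absolute constant.

**Observation model:** Except in Proposition 3, $A$ has independent $\mathcal N(0,1/M)$ entries and $n\sim\mathcal N(0,\nu^2I/M)$ is independent of $A$. The model and the signal are fixed in advance, with $\|x^*\|\le1$ and $0\le\nu\le\epsilon\le1/2$.

A *method* receives $A,u,K,\bar K$ and $\epsilon>0$. It learns about $\mathcal M$ only by submitting vectors $y$ and receiving the set $S$ in (2), where ties follow an arbitrary fixed rule. We let $Q^\star$ be the least number of projections with which some method achieves $\|\hat x-x^*\|\le128\epsilon$ with probability at least $0.9$ on every such instance.

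**Structure of Gaussian matrices:** We use two standard properties.

PROPERTY 1 (NORM BOUNDS). *Let $Z\sim\mathcal N(0,I_N)$ and $\Gamma(Z)=\max_{S\in\mathcal M}\|Z_S\|$. Let $G\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries, with $2\le d\le m/2$. Then:*

1. *$\mathbb E\,\Gamma(Z)^2\le C\bar K$ and $\mathbb P(\Gamma(Z)>6\sqrt{\bar K})\le e^{-11\bar K}$.*
2. *$\|G^tG-I\|\le C\sqrt{d/m}$ with probability at least $0.99$.*
3. *$\mathbb P(\sigma_{\min}(G)\le\gamma)\le(2e\gamma)^{m/2}$ for $\gamma\le1/(2e)$.*

The first item follows from Gaussian concentration and a union bound. For the others, see [9, Corollary 5.35] and [10, Proposition A.3].

PROPERTY 2 (CONDITIONING [11, 12]). *Let $G$ have i.i.d. centered Gaussian entries. Suppose we observe finitely many products $Gv$ and $G^tq$, choosing each vector from earlier observations and from randomness independent of $G$. Let $P$ and $P'$ project onto the orthogonal complements of the $q$'s and of the $v$'s. Given the observations, $PGP'$ is distributed as $PG'P'$, where $G'$ is an independent copy of $G$.*

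**Missed energy:** At any one noise level $\sigma$, the projection of $x^*+\sigma Z$ may miss signal energy of order $\sigma^2\bar K$. The next lemma shows that this allowance of $\bar K$ is shared among all noise levels. It is an analogue, for projections, of the bound on integrated estimation error by entropy [13].

LEMMA 2.1 (MISSED ENERGY BUDGET). *For $Z\in\mathbb R^N$ and $\lambda\ge0$, define*

$$\Psi(\lambda;Z)=\min_{S\in\mathcal M}\|(\lambda x^*+Z)_{S^c}\|^2+2\sum_j|Z_j|\min\{\lambda|x^*_j|,2|Z_j|\}.$$

*Then $\Psi(\cdot\,;Z)$ is nondecreasing, with total increase at most $4\Gamma(Z)^2$. If (2) returns $S$ for the vector $\lambda x^*+Z+h$, then*

$$\tfrac38\lambda^2\|x^*_{S^c}\|^2\le\Psi(\lambda;Z)-\Psi(\lambda/2;Z)+6\Gamma(Z)\|h\|+4\|h\|^2. \tag{5}$$

All proofs are in the Appendix.

## 3. ACCELERATION VIA LAZY PROJECTIONS

**Motivation:** A thresholded iterate has two sources of error: noise on the selected support, and signal outside it. Linear algebra reduces the first. Only the second calls for a new projection, and by Lemma 2.1 it is small at most noise levels. To use the lemma, we need each proxy vector to equal $x^*$ plus fresh Gaussian noise, up to a small error.

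**Main idea:** We keep the current support until it stops giving progress, as in lazy conditional gradient methods [14]. We obtain fresh noise from a momentum term that makes each residual orthogonal to all earlier ones. Orthogonalization serves a similar purpose in [15, 16].

Take three disjoint groups of $m=\lfloor M/3\rfloor$ rows of (1), and rescale them by $\sqrt{M/m}$. Call the results $(A_1,u_1)$, $(A_2,u_2)$ and $(A_3,u_3)$. The third group is used only in Section 4.

---

**Algorithm 1** Hard thresholding with lazy projections

Set $x_1=0$ and $S=\emptyset$. For $i=1,2,\dots$:

1. Set $r_i=u_2-A_2x_i$ and $s_i=\|r_i\|$. If $s_i\le64\epsilon$, return $x_i$.
2. Orthonormalize $u_1-A_1x_i$ against $q_1,\dots,q_{i-1}$ to obtain $q_i$. Set $y_i=x_i+s_iA_1^tq_i$.
3. Compute the following candidates in order, and let $b$ be the first with $\|u_2-A_2b\|\le s_i/8$. Abort if there is none.
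   - (a) Only if Search=1: the output of Search$(x_i,2s_i)$ from Section 4.
   - (b) The restriction $(y_i)_S$.
   - (c) The projection $H_K(y_i)$. Replace $S$ by the set it returns.
4. Set $c_j=\langle u_2-A_2b,r_j\rangle/s_j^2$ for $j\le i$, and
$$x_{i+1}=b+\frac{\sum_{j\le i}c_j(b-x_j)}{1-\sum_{j\le i}c_j}.$$

---

An RIP analysis bounds each contraction factor by $C\delta$. Here the sum of their squares is at most $C\delta^2$.

LEMMA 3.1 (SQUARE SUMMABLE CONTRACTIONS). *Algorithm 1 always satisfies $s_{i+1}\le\|u_2-A_2b\|/0.85\le s_i/6$. Let $I$ be an integer with $1\le I\le\bar K^{1/3}$. For either setting of Search, with probability at least $0.93$, the following hold during the first $I$ iterations.*

1. *Every iterate or candidate $x$ that is computed satisfies*
$$\tfrac12\sqrt{\|x^*-x\|^2+\nu^2}\le\|u_2-A_2x\|\le2\sqrt{\|x^*-x\|^2+\nu^2}.$$
2. *The algorithm does not abort.*
3. *If projections occur at iterations $i_1<i_2<\cdots\le I$, then*
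$$\sum_p\left(s_{i_{p+1}}/s_{i_p}\right)^2\le C\delta^2. \tag{6}$$

PROPOSITION 1. *Suppose that $\lceil\log(1/\epsilon)\rceil\le\bar K^{1/3}$ and that the integer $Q\ge1$ satisfies*

$$\left(C\delta^2/Q\right)^{Q/2}\le\epsilon. \tag{7}$$

*With probability at least $0.9$, Algorithm 1 with Search=0 returns $\hat x$ with $\|\hat x-x^*\|\le128\epsilon$, using at most $Q$ projections and $O(\log(1/\epsilon))$ applications of $A$ and $A^t$.*

## 4. ACCELERATION VIA UNSTRUCTURED SEARCH

**Motivation:** The model is needed only at scales where many coefficients of $x^*$ must be found together. Since there are at most $K$ coefficients, the number of such scales is bounded independently of $\epsilon$. Counting occupied scales goes back to the iteration bound of [5].

**Main idea:** We cross the other scales by searching over small unstructured additions to the support. Set

$$\gamma=(\delta^2/\Lambda)^{1/4},\qquad k=\left\lfloor\frac{K\log(1/\gamma)}{100\Lambda}\right\rfloor.$$

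The routine Search$(b,\omega)$ repeats the following steps while $\omega>\epsilon$, and then outputs $b$.

1. Set $W=\{j:|b_j|>\omega/\sqrt k\}$.
2. Look for $b'$ with at most $2k$ nonzero entries outside $W$ and $\|u_3-A_3b'\|\le\gamma\omega/2$.
3. If there is one, replace $(b,\omega)$ by $(b',\omega/2)$. Otherwise stop.

The routine uses no projections, although it may take exponential time.

PROPOSITION 2. *Suppose that $\log(1/\delta)\le\Lambda\le cK^{1/3}$. For every $\epsilon$, with probability at least $0.9$, Algorithm 1 with Search=1 returns $\hat x$ with $\|\hat x-x^*\|\le128\epsilon$, using at most $C\Lambda/\log(\Lambda/\delta^2)$ projections.*

## 5. LIMITS OF ACCELERATION

**Motivation:** Two questions remain: whether the RIP alone implies (7), and whether a Gaussian matrix permits a faster rate.

**Main idea:** We arrange the signal in levels of decreasing amplitude, so that each level hides the next until a projection reveals it. This is a form of pointer chasing [17]. Below, $\delta_{4K}$ is the isometry constant over unions of four model supports, the highest order used in [1].

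PROPOSITION 3. *Let $0<\eta\le1/4$ and $K\ge1$. There is a matrix with $N=100K^5$ columns for which the following holds. For every method using $Q<K$ projections, there are a model with $\delta_{4K}\le5\eta$ and a noiseless instance on which $\|\hat x-x^*\|\ge\eta^Q\|x^*\|/3$ with probability at least $0.9$.*

For Gaussian matrices, we build the levels from sparse superposition codewords [15] and use the second moment method as in [18].

PROPOSITION 4. *Let $Q\ge1$, $L=Q+1\le cK^{1/3}$ and $\eta=\delta/(2\sqrt L)$. Suppose that $\epsilon\le\eta^L/2$ and $\Lambda\ge40L\log(1/\eta)$. For every method using at most $Q$ projections, there is an instance with $\nu=\epsilon$ on which*

$$\|\hat x-x^*\|>\epsilon/(4\eta)$$

*with probability at least $0.9$.*

For $\epsilon=\eta^L/2$, this error is at least $\frac18(\delta^2/(8Q))^{Q/2}$. Hence (7) is optimal up to the constant $C$. Combining the bounds gives our main result.

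PROPOSITION 5. *If $C\log(1/\delta)\le D\le cK^{1/3}$, then*

$$\frac{cD}{\log(D/\delta^2)}\le Q^\star\le\frac{CD}{\log(D/\delta^2)}.$$

## 6. CONCLUSIONS

With Gaussian measurements, the exchange proposed in [1] can be pushed to the rate $(\Theta(\delta^2)/Q)^{Q/2}$ and no further, until the projection count saturates. At fixed $\delta$, saving a factor $\Lambda$ in measurements costs $\Theta(\Lambda/\log\Lambda)$ projections at high accuracy.

The upper bounds hold for each fixed signal, in the stated high-dimensional ranges. The lower bounds are worst-case over models and do not apply to methods that inspect the model directly. We do not know whether Proposition 2 can be achieved in polynomial time, or whether the unmodified Newton variants of [1] satisfy (7).

## APPENDIX A. PROOFS OF KEY RESULTS

*Proof.* [Lemma 2.1] Write $\Gamma=\Gamma(Z)$, and let $\Psi_S$ be the expression defining $\Psi$ with $S$ held fixed. For almost every $\lambda$,

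$$\Psi_S'(\lambda)=\sum_{j\notin S}\left(2\lambda (x_j^*)^2+2x_j^*Z_j\right)+2\sum_{j:\ \lambda|x_j^*|<2|Z_j|}|x_j^*Z_j|\ \ge\ \lambda\|x^*_{S^c}\|^2. \tag{8}$$

Indeed, the second sum offsets the cross term when $\lambda|x_j^*|<2|Z_j|$. Otherwise the cross term is at least $-\lambda(x_j^*)^2$. Thus $\Psi=\min_S\Psi_S$ is nondecreasing. Its total increase is at most $4\Gamma^2$, since $\Psi(0)=\|Z\|^2-\Gamma^2$ and $\Psi\le\Psi_T\le\|Z\|^2+3\|Z_T\|^2$.

Let $v=\lambda x^*+Z$, and let $S_0\in\mathcal M$ maximize $\|v_{S_0}\|$. Since $v=Z$ outside $T$, we have $\|v_{T\setminus S_0}\|\le\|v_{S_0\setminus T}\|\le\Gamma$ and $\|v_{S\setminus T}\|\le\Gamma$. Hence $\|v_{S\setminus S_0}\|\le\sqrt2\,\Gamma$. Optimality of $S$ for $v+h$ gives $\|v_{S_0\setminus S}\|\le\|v_{S\setminus S_0}\|+2\|h\|$. Therefore

$$\Psi_S(\lambda)-\Psi(\lambda)=\|v_{S_0\setminus S}\|^2-\|v_{S\setminus S_0}\|^2\le6\Gamma\|h\|+4\|h\|^2.$$

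Integrating (8) over $[\lambda/2,\lambda]$ gives $\Psi_S(\lambda)\ge\Psi(\lambda/2)+\frac38\lambda^2\|x^*_{S^c}\|^2$, which proves (5). □

*Proof.* [Lemma 3.1] *Residuals.* With $\hat r=u_2-A_2b$, step 4 gives

$$r_{i+1}=\frac{\hat r-\sum_{j\le i}c_jr_j}{1-\sum_{j\le i}c_j}.$$

Suppose inductively that $r_1,\dots,r_i$ are orthogonal and $s_{j+1}\le s_j/6$ for $j<i$. Then $\sum_j|c_j|\le\sum_js_i/(8s_j)\le0.15$. The numerator is the component of $\hat r$ orthogonal to $r_1,\dots,r_i$. So orthogonality persists, and $s_{i+1}\le\|\hat r\|/0.85\le s_i/6$.

*The second group of rows.* We treat the noise as an extra Gaussian column. Thus $u_a=\tilde A_a\tilde x$ for $a=1,2,3$, where $\tilde x=(x^*,\nu)$ and the $\tilde A_a$ are independent with $\mathcal N(0,1/m)$ entries. Iterates and candidates are padded with a zero.

Condition on $\tilde A_1$ and $\tilde A_3$. The algorithm sees $\tilde A_2$ only through its products with $\tilde x$ and with at most $3I$ adaptively chosen vectors $\tilde x-b$. Let $\mathcal V$ be their span. It contains every $z_i=\tilde x-x_i$, because step 4 forms affine combinations.

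By Property 2, the images under $\tilde A_2$ of the Gram–Schmidt basis of $\mathcal V$ are independent Gaussian vectors. We pad this list to length $3I+1$ with independent ones. Property 1(2) then shows that, with probability at least $0.99$,

$$|\langle\tilde A_2z,\tilde A_2z'\rangle-\langle z,z'\rangle|\le\theta\|z\|\|z'\|\quad\text{for all }z,z'\in\mathcal V, \tag{9}$$

where $\theta=C\sqrt{I/m}$. Since $\delta$ is small, this proves item 1.

*The first group of rows.* Now condition instead on $\tilde A_2$ and $\tilde A_3$, and consider the iterations that reach step 2. The $z_i$ are linearly independent, because the $r_i=\tilde A_2z_i$ are orthogonal and nonzero. Let $v_1,v_2,\dots$ be their Gram–Schmidt basis, and let $\Pi_i$ project onto $\operatorname{span}(v_1,\dots,v_i)$.

The $q_i$ are the Gram–Schmidt basis of the vectors $\tilde A_1v_i$. In particular, $\langle\tilde A_1v_j,q_i\rangle=0$ for $j<i$. Apply Property 2 first to the product $\tilde A_1v_i$ and then to $\tilde A_1^tq_i$. This gives

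$$\tilde A_1^tq_i=\xi_iv_i+(Z_i-\Pi_iZ_i)/\sqrt m,$$

where $\xi_i>0$, $m\xi_i^2\sim\chi^2_{m-i+1}$, and $Z_i$ is standard Gaussian conditionally on everything observed before step 2 of iteration $i$. The component $\Pi_iZ_i$ is supplied by auxiliary randomness. Set $\lambda_i=\sqrt m/s_i$. On the first $N$ coordinates,

$$\lambda_iy_i=\lambda_ix^*+Z_i+h_i,\qquad h_i=\sqrt m\,(\xi_iv_i-z_i/s_i)-\Pi_iZ_i. \tag{10}$$

By (9) and the orthogonality of the residuals, $\|\Pi_{i-1}z_i\|\le\theta\|z_i\|$ and $|s_i^2-\|z_i\|^2|\le\theta\|z_i\|^2$. Hence $\|v_i-z_i/s_i\|\le C\theta$.

Gaussian concentration, Property 1(1) and a union bound show that, with probability at least $0.99$, all $i\le I$ satisfy $|\xi_i-1|\le C\sqrt{I/m}$, $\|\Pi_iZ_i\|\le C\sqrt I$ and $\Gamma(Z_i)\le6\sqrt{\bar K}$. Here and below, $\Gamma$ and $\Psi$ ignore the last coordinate. On these events and (9),

$$\|h_i\|\le C\sqrt I,\qquad \max_{S\in\mathcal M}\|(y_i-x^*)_S\|\le C\delta s_i\le s_i/64. \tag{11}$$

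*The acceptance test.* Since $\nu\le\epsilon<s_i/64$, item 1 and (11) give

$$\|u_2-A_2(y_i)_S\|\le2\|x^*_{S^c}\|+s_i/16\qquad(S\in\mathcal M). \tag{12}$$

If $S$ is returned by the projection of $y_i$, then

$$\|x^*_{S^c}\|\le\|(y_i)_{T\setminus S}\|+s_i/64\le\|(y_i)_{S\setminus T}\|+s_i/64\le s_i/32.$$

So candidate (c) passes the test, which proves item 2.

Let $S_p$ be the set returned at iteration $i_p$. Candidate (b) fails with this set at iteration $i_{p+1}$, so (12) gives

$$s_{i_{p+1}}<32\|x^*_{S_p^c}\|. \tag{13}$$

*The budget.* Let $\bar\Psi(\lambda)=\mathbb E\Psi(\lambda;Z)$ for standard Gaussian $Z$. Both $\lambda_i$ and the event that iteration $i$ reaches step 2 are determined before $Z_i$ is drawn. The intervals $[\lambda_i/2,\lambda_i]$ are always disjoint. Summing over the iterations $i\le I$ that reach step 2, and using Lemma 2.1, we obtain

$$\mathbb E\sum_i\left[\Psi(\lambda_i;Z_i)-\Psi(\lambda_i/2;Z_i)\right]=\mathbb E\sum_i\left[\bar\Psi(\lambda_i)-\bar\Psi(\lambda_i/2)\right]\le4\,\mathbb E\Gamma(Z)^2\le C\bar K.$$

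The summands are nonnegative. By Markov's inequality, the sum on the left is at most $C\bar K$ with probability at least $0.95$. On the intersection of our three events, (5), (10) and (11) yield

$$m\sum_p\frac{\|x^*_{S_p^c}\|^2}{s_{i_p}^2}\le C\bar K+CI\left(\sqrt{\bar KI}+I\right)\le C\bar K,$$

because $I^3\le\bar K$. Together with (13), this proves (6). □

*Proof.* [Proposition 1] Apply Lemma 3.1 with $I=\lceil\log(1/\epsilon)\rceil$. Item 1 gives $s_1\le3$. Since $s_{i+1}\le s_i/6$ and there is no abort, the algorithm returns after at most $I$ full iterations. Its error is at most $128\epsilon$ by item 1.

If a $(Q+1)$-th projection occurs, then (6) and the arithmetic–geometric mean inequality give

$$64\epsilon<s_{i_{Q+1}}\le3\prod_{p\le Q}\frac{s_{i_{p+1}}}{s_{i_p}}\le3\left(C\delta^2/Q\right)^{Q/2}.$$

This contradicts (7). □

*Proof.* [Proposition 2] The assumptions give $1\le k\le K/100$ and $K/k\le200\Lambda/\log(1/\gamma)$. Also,

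$$\binom N{3k}\le\exp\left(3k\log(N/K)+K\right)\le\gamma^{-0.03M}e^K.$$

By Property 1(2), Property 1(3) and a union bound, the following hold with probability at least $0.98$:

- $\|\tilde A_3z\|\le2\|z\|$ whenever $z$ is supported on $T\cup\{N+1\}$.
- $\|\tilde A_3z\|\ge\gamma\|z\|$ whenever $z$ has at most $3k$ nonzero entries outside that set.

We work on this event and on that of Lemma 3.1 with $I=\lceil C'\Lambda\rceil$, where $C'$ is a large constant.

*Correctness of Search.* The routine maintains $\|\tilde x-b\|\le\omega$. This holds initially by item 1 of the lemma. It implies $|W\setminus T|\le k$, so any $b'$ that is found satisfies $\gamma\|\tilde x-b'\|\le\gamma\omega/2$.

*Where Search stops.* Let $X_\omega=\{j:|x_j^*|\le2\omega/\sqrt k\}$. Call $\omega$ *critical* if $\epsilon/2\le\omega\le8\epsilon/\gamma$, or if

$$\sum_{j\in X_\omega}\min\left\{1,\frac{64k(x_j^*)^2}{\gamma^2\omega^2}\right\}\ge k. \tag{14}$$

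We claim that Search stops at a critical value. Its final value exceeds $\epsilon/2$, so suppose that it stops at $\omega>8\epsilon/\gamma$.

At most $k$ indices lie outside both $X_\omega$ and $W$, since each has $|x_j^*-b_j|>\omega/\sqrt k$. Obtain $b'$ from $x^*$ by zeroing all but the $k$ largest entries in $X_\omega$. Then $b'$ has at most $2k$ nonzero entries outside $W$. As the search failed, $2\|\tilde x-b'\|>\gamma\omega/2$. Since $\nu<\gamma\omega/8$, it follows that $\|x^*-b'\|>\gamma\omega/8$.

If $k$ terms of (14) equal one, then (14) holds. Otherwise no zeroed entry is capped by the minimum, and these entries alone contribute more than $k$. This proves the claim.

*Counting critical windows.* Call the intervals $(\gamma^{l+1},\gamma^l]$, $l\in\mathbb Z$, *windows*. Choose one value satisfying (14) from each window that has one. An index $j$ with $x_j^*\ne0$ contributes only when $\omega\ge\sqrt k|x_j^*|/2$. The $l$-th smallest chosen value in this range is at least $\gamma^{2-l}\sqrt k|x_j^*|/2$. So the total contribution of $j$ is at most

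$$\sum_{l\ge1}\min\{1,256\gamma^{2l-6}\}\le C.$$

Summing (14) shows that there are at most $CK/k$ chosen values. The interval $[\epsilon/2,8\epsilon/\gamma]$ meets at most three windows. Hence at most $C\Lambda/\log(1/\gamma)$ windows contain a critical value.

*Counting iterations.* Let Search stop at $\omega_i\le2s_i$ in iteration $i$. If its output is accepted, then $s_{i+1}\le2\omega_i/0.85\le3\omega_i$. If it is rejected, then $s_i<16\omega_i$, and again $s_{i+1}\le3\omega_i$. Thus $\omega_{i+3}\le2s_{i+3}\le\omega_i/6$.

Each window therefore contains at most $C\log(1/\gamma)$ of the $\omega_i$, and at most $C\Lambda$ iterations are completed. For large $C'$, the algorithm returns before iteration $I$, with error at most $128\epsilon$.

*Counting projections.* A projection at iteration $i$ requires that candidate (a) be rejected, so $\omega_i/2\le s_i<16\omega_i$. Hence $s_i$ lies in a window with a critical value, or in an adjacent one. If $s_{i_p}$ and $s_{i_{p+1}}$ share a window, their ratio exceeds $\gamma$. By (6), this happens at most $C\delta^2/\gamma^2=C\Lambda\gamma^2$ times. The number of projections is thus at most

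$$\frac{C\Lambda}{\log(1/\gamma)}+C\Lambda\gamma^2\le\frac{C\Lambda}{\log(\Lambda/\delta^2)}.\qquad\square$$

*Proof.* [Proposition 3] Take $K+1$ layers of $B=10K^2$ nodes. The rows of $A$ are indexed by the nodes of the first $K$ layers. Each edge $(v,v')$ from one layer to the next gives a column $\mathbf e_v-\eta\mathbf e_{v'}$, with $\mathbf e_{v'}=0$ in the last layer.

Give each node $v$ outside the last layer an independent uniform successor $\pi(v)$. A model support consists of one edge $(v,\pi(v))$ from each of the first $K$ layers. Projections act layer by layer, and we break ties by a fixed order of the columns. In a union of four supports, the tails are distinct and each head occurs at most four times. So $|\|Ax\|-\|x\||\le2\eta\|x\|$ there, and $\delta_{4K}\le5\eta$.

Fix $v_1$ in the first layer, and set $v_{l+1}=\pi(v_l)$. Let $x^*$ have coefficient $\eta^{l-1}$ on $(v_l,v_{l+1})$. Then $u=\mathbf e_{v_1}$ for every $\pi$, and $\|x^*\|\le3/2$.

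Say that query $p$ has an *early hit* in layer $l>p$ if it returns the edge leaving $v_l$. For fixed $(p,l)$, compare the real run with the run in which the edge leaving $v_{l-1}$ is never returned. The latter run is independent of $v_l$. If there is no early hit before query $p$, the two runs make the same $p$-th query and receive the same edge in layer $l$. So a first early hit occurs at $(p,l)$ with probability at most $1/B$.

If there are no early hits, the output equals that of the run in which the edge leaving $v_{Q+1}$ is never returned. That output is independent of $v_{Q+2}$, and it is within $\eta^Q/2$ of $x^*$ for at most one value of $v_{Q+2}$. In total, the error is below $\eta^Q/2$ with probability at most $K^2/B=0.1$. Averaging over $\pi$ gives a fixed instance. □

*Proof.* [Proposition 4] *The instance.* In this proof, let $k=\lfloor K/L\rfloor$, $n_0=\lfloor N/K\rfloor$ and $B=\lfloor e^{\bar K/L}\rfloor$. Since $k\log n_0\ge\Lambda M/(4L)$, we have

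$$n_0\ge\eta^{-10M/k}. \tag{15}$$

Form $L$ disjoint levels, each with $k$ disjoint sections of $n_0$ coordinates. A *block* contains one coordinate from each section of a level. At each level $l$, draw a list of $B$ independent uniform blocks and a uniform position in the list. The block $U_l$ at that position is *true*, and the others are *decoys*.

A model support is the union of one listed block per level, so $\log|\mathcal M|\le\bar K$. Projections act level by level, with ties broken by position in the list. Set

$$a_l=\epsilon\eta^{l-L-1},\qquad x^*=\sum_{l\le L}a_l\mathbf 1_{U_l}/\sqrt k.$$

Then $\|x^*\|\le1$ and $a_L=\epsilon/\eta$. The instance is independent of $(A,n)$, so it suffices to prove the bound on average over it.

*A change of measure.* Fix $p\le l\le L$, and define

$$w_p=n+\sum_{j\ge p}a_jA\mathbf 1_{U_j}/\sqrt k,\qquad V=\epsilon^2+\sum_{j\ge p}a_j^2.$$

Under a reference law $\mathbb P_0$, let $w_p\sim\mathcal N(0,VI/M)$ be independent of $(A,U_l)$. Let $\mathcal L$ be the density of the real law of $(A,w_p,U_l)$ with respect to $\mathbb P_0$.

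Consider one standardized row $g\sim\mathcal N(0,I)$, with observation $w=\langle g,x\rangle+\mathcal N(0,\epsilon^2)$ and $\|x\|^2+\epsilon^2=V$. By Mehler's formula, its density with respect to the independent law is

$$\sum_{d\ge0}\left(\|x\|^2/V\right)^{d/2}\phi_d\left(\langle g,x\rangle/\|x\|\right)\phi_d\left(w/\sqrt V\right),$$

where the $\phi_d$ are the orthonormal Hermite polynomials. For two vectors $x,x'$ of equal norm, these densities have inner product $(1-\langle x,x'\rangle/V)^{-1}$. With $J=\{p,\dots,L\}\setminus\{l\}$, it follows that

$$\mathbb E_0\mathcal L^2=\mathbb E\left(\frac{V}{\epsilon^2+\sum_{j\in J}(1-\alpha_j)a_j^2}\right)^M,$$

where the overlaps $k\alpha_j$ are independent $\operatorname{Bin}(k,1/n_0)$ variables.

For $j\in J$, let $V_j=\epsilon^2+\sum_{j'\in J,\,j'\ge j}a_{j'}^2$ and $V_j^+=V_j-a_j^2$. Only one level is omitted from $J$, so $V_j^+\ge\eta^4a_j^2$, and hence $V_j^+\ge\eta^5V_j$. For $0\le\vartheta\le1$, the weighted arithmetic–geometric mean inequality gives

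$$(1-\alpha_j)a_j^2+\vartheta V_j^+\ge\vartheta\left((1-\alpha_j)V_j+\alpha_jV_j^+\right)\ge\vartheta\eta^{5\alpha_j}V_j.$$

By downward induction on $j$, the denominator above is at least $(V-a_l^2)\prod_{j\in J}\eta^{5\alpha_j}$. If $p<l$, then $V/(V-a_l^2)\le1+\eta^2$, and (15) yields

$$\mathbb E_0\mathcal L^2\le(1+\eta^2)^M\left(1+\eta^{-5M/k}/n_0\right)^K\le e^{2M\eta^2}=e^{\bar K/(2L)}. \tag{16}$$

If $p=l=L$, then $J$ is empty, and

$$\mathbb E_0\mathcal L^2=(1+\eta^{-2})^M\le\eta^{-3M}. \tag{17}$$

*Each projection reveals at most one level.* Define a simulated run that answers query $p$ using the full lists at levels $l\le p$, and only the decoys at levels $l>p$. For $p<l$, let $F_{p,l}$ be the event that $p$ is the first simulated query for which the true position would win at level $l$. If no $F_{p,l}$ occurs, the real and simulated runs agree.

The event $F_{p,l}$ is determined by $(A,w_p,U_l)$ together with the method's randomness, the true positions, the decoys and $U_1,\dots,U_{p-1}$. These additional variables are independent of $(A,w_p,U_l)$, and we keep them so under $\mathbb P_0$.

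Under $\mathbb P_0$, modify the simulation to use the full list at level $l$. Through query $p$, the modified run is independent of the true position at that level. On $F_{p,l}$, it makes the same first $p$ queries as the simulation, and that position wins the last of them. Hence $\mathbb P_0(F_{p,l})\le1/B$. By Cauchy–Schwarz and (16),

$$\sum_{p<l}\mathbb P(F_{p,l})\le L^2e^{-\bar K/(4L)}\le0.05,$$

since $\bar K\ge L^3/c^3$.

*The last level stays hidden.* The simulated output is determined by $(A,w_L)$ and the additional variables for $p=L$. Under $\mathbb P_0$ with $p=l=L$, it is therefore independent of $U_L$.

Let $F$ be the event that its restriction to level $L$ is within $a_L/4$ of $a_L\mathbf 1_{U_L}/\sqrt k$. Any two blocks that satisfy this for the same output agree in more than $k/2$ sections. By (15),

$$\mathbb P_0(F)\le2^kn_0^{-k/2}\le2^M\eta^{5M}.$$

Cauchy–Schwarz and (17) give $\mathbb P(F)\le(2\eta^2)^{M/2}\le0.05$. So the real error exceeds $a_L/4=\epsilon/(4\eta)$ with probability at least $0.9$. □

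*Proof.* [Proposition 5] Put $X=D/\delta^2$ and $q=D/\log X$. The assumptions make both as large as any required constant.

If $D=\Lambda$, the upper bound is Proposition 2. Otherwise take $Q=\lceil4q\rceil$. Then $Q/(C\delta^2)\ge\sqrt X$, so

$$\frac Q2\log\frac{Q}{C\delta^2}\ge D=\log(1/\epsilon),$$

and Proposition 1 applies. In either case, we halt the algorithm if it would exceed its projection budget.

For the lower bound, take $L=\lfloor q/40\rfloor\ge2$ in Proposition 4. Since $\log(1/\eta)\le\frac12\log X$, we have $L\log(1/\eta)\le D/80$. Thus $\Lambda\ge40L\log(1/\eta)$ and $\epsilon\le e^{-D}\le\eta^L/2$. As $\delta$ is small, $\epsilon/(4\eta)>128\epsilon$. Hence $Q^\star\ge L$. □
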